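\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}[section]
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tx}{\mathsf{t}}
\newcommand{\tO}{\widetilde O}

\title{Reinforcement learning in large signaling games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signaling game with $N$ equiprobable states, $N$ signals and $N$ acts, played by two Roth--Erev learners. For every $N\ge3$ they are known to settle on an inefficient language with positive probability. We prove that the rule is nevertheless asymptotically optimal, and we find its exact loss: as $N\to\infty$, the limiting success rate is $1-(2/\pi^2+o(1))(\log N)^3/N$ with high probability. We also prove that the language appears abruptly, after about $\pi^2N^3/(4\log N)$ rounds, along a logistic curve. Finally, we count its synonyms and informational bottlenecks.
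\end{abstract}

\section{Introduction}

\subsection{Signaling game}
Lewis (1969) used the following game to argue that meaning can rest on convention alone. Nature picks one of $N$ states and shows it to Sender, who transmits one of $N$ signals. Receiver sees only the signal and has to name the state. Both earn $1$ if the answer is right and $0$ otherwise. A bijection between states and signals that both players follow is a \emph{signaling system}. There are $N!$ of these, and nothing in the game singles one out.

\subsection{Reinforcement learning}
Skyrms asked whether very simple learners can solve this problem by repeated play; see Skyrms (2010). His players follow the rule of Roth and Erev (1995), and weight each option by the total reward it has brought them.

Argiento, Pemantle, Skyrms and Volkov (2009) proved that a signaling system emerges almost surely when $N=2$. Hu, Skyrms and Tarr\`es (2011), whose paper is the starting point of this one, treated games of any size. They proved that the expected payoff is a submartingale, and that every covering of the states and signals by disjoint stars is a limit with positive probability. In particular, each of the success rates $2/N,3/N,\dots,1$ can occur. Kious and Tarr\`es (2016) extended this analysis to networks.

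These results do not say which limits are likely. In the simulations of Barrett (2006), about $10\%$, $22\%$ and $59\%$ of the runs miss a signaling system for $N=3$, $4$ and $8$. Such failures have motivated modified rules, for instance forgetting (Barrett and Zollman (2009)) and the invention of signals (Alexander, Skyrms and Zabell (2012)).

\subsection{Questions}
Hu, Skyrms and Tarr\`es raise the issue of how close to optimal the limiting system is. A failure probability does not answer this, since it treats one ambiguous word and a useless language alike.

\begin{question}\label{q1}
In a large game, how efficient is the language that unmodified reinforcement typically produces?
\end{question}

\begin{question}\label{q2}
How long does this language take to appear, and which flaws does it contain?
\end{question}

The stochastic approximation method of the papers above fixes $N$ and lets time grow. Here the outcome is decided earlier, while most weights still have their initial value, and a different method is needed.

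\subsection{The model}
Let $\Sc_1$ and $\Sc_2$ be the sets of states and signals, each of size $N$. We call their elements \emph{vertices}, and we call a pair $e=ij=ji$ made of a state and a signal an \emph{edge}. Each edge has a weight $V_e$, initially $1$, and $V_v:=\sum_{e\ni v}V_e$.

In each round a state $i$ is drawn uniformly. Sender chooses signal $j$ with probability $V_{ij}/V_i$, and Receiver then answers $i'$ with probability $V_{i'j}/V_j$. If $i'=i$, then $V_{ij}$ increases by $1$. Otherwise nothing changes. This is the model of Hu, Skyrms and Tarr\`es with $M_1=M_2=N$. The law of the weights is symmetric in states and signals.

\section{Main results}

\subsection{Communication potential and bipartite graph}
The \emph{communication potential} is
\[
H:=\sum_{i\in\Sc_1,\,j\in\Sc_2}\frac{V_{ij}^2}{V_iV_j}.
\]
The terms containing a given vertex sum to at most $1$, so $H\le N$. Write $H_n$ for its value after $n$ rounds. Then $H_n/N$ is the conditional probability that the next round succeeds. The only earlier result on the model that we use is the following.

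\medskip\noindent
\textbf{Theorem A} (Hu, Skyrms and Tarr\`es (2011), Theorem 2.1). \emph{$(H_n)$ is a bounded submartingale.}

\medskip\noindent
Let $H_\infty$ be its limit, so that $H_\infty/N$ is the limiting success rate.

\begin{definition}
For $\gamma\in(0,1)$, let $\Gc_\gamma$ be the graph of the edges that have weight at least $N^{2-\gamma}$ after $N^3$ rounds. A component with two edges is a \emph{synonym} if its centre is a state, and a \emph{bottleneck} if its centre is a signal.
\end{definition}

Each state occurs about $N^2$ times in $N^3$ rounds, so $N^{-\gamma}$ is a threshold on relative frequency.

\subsection{Main results}

\begin{theorem}\label{th:loss}
As $N\to\infty$,
\[
\frac{N-H_\infty}{(\log N)^3}\longrightarrow\frac{2}{\pi^2}\qquad\text{in probability.}
\]
\end{theorem}

\begin{theorem}\label{th:curve}
Let $c_0:=\log(4/\sqrt\pi)-\pi^2/4$ and, for fixed $x\in\mathbb R$, let
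\[
n_N(x):=\left\lfloor\frac{\pi^2N^3}{4\,(\log N+\frac12\log\log N+c_0-x)}\right\rfloor .
\]
Then $H_{n_N(x)}/N\to1/(1+\ee^{-x})$ in probability.
\end{theorem}

\begin{theorem}\label{th:graph}
Fix $\gamma\in(0,1)$. With probability tending to $1$, every component of $\Gc_\gamma$ has at most two edges. The number of synonyms and the number of bottlenecks of $\Gc_\gamma$, divided by $(\log N)^3$, both converge in probability to $2\gamma/\pi^2$.
\end{theorem}

\noindent\textbf{Remark.} By Theorem \ref{th:loss}, in a large game almost every run misses a signaling system, and yet almost every round eventually succeeds. The error terms in our proofs decay slowly, so we make no numerical claim for small $N$. We do not treat unequal state probabilities.

\subsection{Contents}
Section \ref{sec:emb} represents each weight as an explosive birth process read on its own clock. This is a form of Rubin's construction; see Davis (1990). The first edge to explode at a vertex almost stops the other clocks there, so the process resembles the greedy matching of a complete bipartite graph with independent costs. The logistic curve is the familiar law of that matching in a new time scale; compare Ahlberg, Deijfen and Sfragara (2024). Two adjacent edges both survive if they explode within clock time $(\log N)/N$ of each other. Explosion times at a vertex have density of order $(\log N)^2$, which explains the order $(\log N)^3$.

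The difficulty is that the clocks depend on one another, and we cannot locate them to within $(\log N)/N$. Section \ref{sec:dec} overcomes this by a change of measure in the spirit of the cavity method, which hides an edge from the others until its weight is nearly $\sqrt N$. Sections \ref{sec:curve}, \ref{sec:duel} and \ref{sec:limit} prove Theorems \ref{th:curve}, \ref{th:graph} and \ref{th:loss} respectively.

\subsection{Notation}
We fix $\eta\in(0,1/100)$, take $N$ large, and set
\[
\ell:=\log N,\qquad \mu:=2\ell^3/\pi^2,\qquad T:=2N^2,\qquad D:=\lceil\log\log\ell\rceil,
\]
\[
K_0:=\lceil N^{\eta/10}\rceil,\qquad K:=\lceil N^{1/2}\ell^{-3/4}\rceil,\qquad A:=\lceil N^{1+\eta}\rceil .
\]
An edge is \emph{awake}, \emph{ignited} or \emph{heavy} when its weight is at least $K_0$, $K$ or $A$ respectively.

Positive constants $c,C$ may depend on $\eta$. Estimates are uniform in edges, vertices and times, and $\tO$ hides powers of $\ell$. We write $\ngl$ for a \emph{negligible} quantity, that is, one which is $O(N^{-p})$ for every $p$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$, and \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

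\section{Continuous-time embedding}\label{sec:emb}

\subsection{Clocks}
Play the rounds at the points of a Poisson process of rate $N$. The weights then form a Markov chain $V(t)$, with natural filtration $(\F_t)$, in which $e=ij$ gains one unit at rate $V_e^2/(V_iV_j)$. The total rate at a vertex is at most $1$. We write $H(t)$ for the potential at time $t$.

Let $(\mathsf E_{e,y})_{y\ge1}$ be independent standard exponential variables. Let $Y_e$ be the birth process that starts at $1$ and spends time $\mathsf E_{e,y}/y^2$ at $y$. It explodes at $\xi_e:=\sum_y\mathsf E_{e,y}/y^2$. By the random time change construction (Ethier and Kurtz (1986), Chapter 6), we may take
\[
V_e(t)=Y_e(\theta_e(t)),\qquad \theta_e(t):=\int_0^t\frac{du}{V_i(u)V_j(u)} .
\]
The chain does not explode, so the \emph{residual} $\rho_e(t):=\xi_e-\theta_e(t)$ is always positive. Given the past at a stopping time, the residuals are independent, and $\rho_e$ is distributed as the explosion time of a birth process started from $V_e$.

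The clock of a vertex is $\sigma_v(t):=\int_0^tdu/(NV_v(u))$. For an edge $ij$, with $i$ on either side,
\begin{equation}\label{eq:clock}
V_j\,d\theta_{ij}=\frac{dt}{V_i}=N\,d\sigma_i,\qquad d\theta_{ij}\le d\sigma_i\le\frac{dt}{N^2}.
\end{equation}
In particular, all clocks are at most $2$ up to time $T$. Let $\tau_e(y)$ be the time at which $V_e$ reaches $y$, and put
\[
\alpha_e:=\tau_e(K_0),\qquad\tau_e:=\tau_e(K),\qquad t_e:=\tau_e(A).
\]

\subsection{Explosion time}
The law of $\xi_e$ is classical; see Biane, Pitman and Yor (2001). Its distribution function is
\begin{equation}\label{eq:theta}
F(\theta)=\sum_{m\in\mathbb Z}(-1)^m\ee^{-m^2\theta}
=2\sqrt{\pi/\theta}\,\sum_{m\ge0}\ee^{-(2m+1)^2\pi^2/(4\theta)} .
\end{equation}
Let $\Lambda:=-\log(1-F)$, and let $h:=\Lambda'$ be the hazard rate. Define $\Lambda_\kappa$ and $h_\kappa$ in the same way for $\sum_{y<\kappa}\mathsf E_{e,y}/y^2$. All these laws are log-concave, so their hazard rates are nondecreasing. As $\theta\to0$,
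\begin{equation}\label{eq:asym}
\Lambda(\theta)\sim2\sqrt{\pi/\theta}\;\ee^{-\pi^2/(4\theta)},\qquad h(\theta)\sim\frac{\pi^2}{4\theta^2}\Lambda(\theta).
\end{equation}
The sum of an exponential variable of rate $\lambda$ and an independent nonnegative variable has hazard rate at most $\lambda$. In particular $h\le1$.

\begin{lemma}\label{lem:haz}
Let $\theta,\theta'\in[0,3]$.
\begin{description}
\item[(a)] $h(\theta)\le C\ell^2\Lambda(\theta)+N^{-2}$.
\item[(b)] If $|\theta-\theta'|\le\ell^{-5}$, then $h(\theta')=(1+o(1))h(\theta)+\ngl$.
\item[(c)] If $\kappa\ge K_0$ and $\theta\le2$, then $h_\kappa(\theta)=(1+o(1))h(\theta)+\ngl$.
\end{description}
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $h\le C\theta^{-2}\Lambda$ and $h'\le C\theta^{-2}h$ on $(0,3]$. Moreover $h(1/\ell)\le N^{-2}$, and $h(2\ell^{-2})$ is negligible. This gives (a) and (b).

W.o.p.\ $\sum_{y\ge\kappa}\mathsf E_{e,y}/y^2\le2/K_0$. Hence $\Lambda(s)\le\Lambda_\kappa(s)\le\Lambda(s+2/K_0)+\ngl$ for $s\le3$. By convexity, $h_\kappa(\theta)$ lies between the backward and forward difference quotients of $\Lambda_\kappa$ with step $K_0^{-1/2}$. Now (b) gives (c).
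\end{proof}

\subsection{Regularity}

\begin{lemma}\label{lem:reg}
W.o.p.\ the following hold for all edges $e$, vertices $v$ and times $s\le t$.
\begin{description}
\item[(a)] If $V_e(t)=y\ge K_0$, then $|\rho_e(t)-1/y|\le y^{-3/2}\log^2y$. If $V_e(t)<K_0$, then $\rho_e(t)\ge1/(2K_0)$.
\item[(b)] If $e$ is awake at time $s$, then $\bigl|\int_s^tV_e\,d\theta_e-\log(V_e(t)/V_e(s))\bigr|\le1$.
\item[(c)] If $t\ge T$, then $V_v(t)\le2t$. If $s\le T$, then
$\int_s^tdu/V_v\ge\log\bigl(1+(t-s)/V_v(s)\bigr)-1$.
\item[(d)] For $\theta\le5/\ell$ and $\kappa\in\{2,K_0\}$,
\[
\sum_{e\ni v}Y_e(\theta)\wedge\kappa=N(1+\theta+O(\ell^{-2})),\qquad
\sum_{e\ni v}(Y_e(\theta)\wedge K_0)^2\le N(1+C/\ell).
\]
\item[(e)] $\xi_e\le\ell^2$. Any set of at least $\ell^2$ states is joined to any set of at least $\ell^2$ signals by an edge $g$ with $\xi_g\le1/(4D^2)$.
\end{description}
\end{lemma}

\begin{proof}
For (a), apply Bernstein's inequality to $\sum_{z\ge y}(\mathsf E_{e,z}-1)/z^2$ and sum over $y\ge K_0$. For (b), apply its maximal form to the partial sums of $\sum_{z\ge K_0}(\mathsf E_{e,z}-1)/z$.

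The jumps of $V_v$ can be realised as a subset of a Poisson process of rate $1$. So w.o.p.\ $V_v(u)\le z+z^{2/3}$ with $z:=V_v(s)+u-s\ge N$, for all $s\le T$ and $u\ge s$. Integrating the inverse gives (c).

For (d), Markov's inequality shows that the process explodes from level $y$ within time $4/y$ with probability at least $1/2$. Hence
\[
\Pb(Y_e(\theta)\ge y)\le2F(\theta+4/y)\le2F\bigl(9/(y\wedge\ell)\bigr).
\]
Since $F(9/\ell)\le N^{-1/4}$, the fourth moment of $Y_e(\theta)\wedge K_0$ is bounded. Also $\Pb(Y_e(\theta)\ge2)=\theta+O(\theta^2)$, and $\Pb(Y_e(\theta)\ge y)=O(\theta^{y-1})$ for $y=3,5$. By Cauchy--Schwarz, the values $Y_e(\theta)\ge3$ contribute $O(\theta^2)$ to the first two moments of $Y_e(\theta)\wedge K_0$. Hoeffding's inequality on a grid of mesh $\ell^{-2}$, together with monotonicity, gives (d).

The first part of (e) follows from \eqref{eq:theta}. For the second, $F(1/(4D^2))\ge\ell^{-1/2}$, so the failure probability is at most $N^{2m}\exp(-m^2\ell^{-1/2})$ with $m=\lceil\ell^2\rceil$.
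\end{proof}

\section{Decoupling}\label{sec:dec}

\subsection{Hiding one edge}

\begin{definition}
Fix an edge $f$ and a level $\kappa$. A process $\Phi$ is \emph{blind} if, for $t\le\tau_f(\kappa)$, $\Phi(t)$ is a measurable function of $t$ and $(V_g(s))_{g\ne f,\,s\le t}$. It is \emph{half-blind} if it may also depend on $(V_f(s)\wedge K_0)_{s\le t}$.
\end{definition}

A hat will mark a quantity computed with $V_f$ replaced by $1$. Before $\tau_f(\kappa)$, this changes vertex weights and clock speeds by a factor $1+O(\kappa/N)$.

\begin{proposition}\label{prop:dec}
The following hold uniformly in $0\le\Phi\le1$.
\begin{description}
\item[(a)] If $K_0\le\kappa\le2K$, $\tau=\tau_f(\kappa)$ and $\Phi$ is blind, then
\[
\Es[\Phi(\tau);\tau\le T]=(1+o(1))\,\Es\int_0^{\tau\wedge T}\Phi\,h(\theta_f)\,d\theta_f+\ngl .
\]
\item[(b)] If $\kappa=K$ and $\Phi$ is half-blind, then
\[
\Es[\Phi(\tau_f);\tau_f\le T]\le2K_0^2\,\Es\int_{\alpha_f\wedge T}^{\tau_f\wedge T}\Phi\,d\theta_f+\ngl .
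\]
\end{description}
\end{proposition}

\begin{proof}
Let $\Qb$ be the law, up to $\tau\wedge T$, of the chain in which each edge $g=vw$ has rate $q_g:=V_g^2/(\hat V_v\hat V_w)$. Under $\Qb$ the edges other than $f$ evolve autonomously, and $V_f=Y_f(\hat\theta_f)$ with $Y_f$ independent of them. Therefore
\[
\Es_\Qb[\Phi(\tau);\tau\le T]=\Es_\Qb\int_0^{\tau\wedge T}\Phi\,h_\kappa(\hat\theta_f)\,d\hat\theta_f
\]
in case (a). In case (b), condition also on $(\mathsf E_{f,y})_{y<K_0}$. The clock time from waking to ignition has hazard rate at most $K_0^2$. So (b) holds under $\Qb$, with $\hat\theta_f$ and the constant $K_0^2$.

The true rate of $g$ is $(1-\epsilon_g)q_g$, where $0\le\epsilon_g\le\sum_{v\in g\cap f}\kappa/\hat V_v$. The edge $f$ jumps fewer than $\kappa$ times, and each jump of another edge at $v$ raises $\hat V_v$ by one. Hence, on every path,
\[
\sum_{\text{jumps}}\epsilon_g^2\le2\sum_{n\ge N}\frac{\kappa^2}{n^2}+\frac{4\kappa^3}{N^2}\le C\ell^{-3/2}.
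\]
For $1\le|\lambda|\le\ell^{5/4}$, the variable
\[
\mathsf L_\lambda:=\prod_{\text{jumps}}(1-\lambda\epsilon_g)\,\exp\Bigl(\lambda\int_0^{\tau\wedge T}\sum_g\epsilon_gq_g\,dt\Bigr)
\]
is a likelihood ratio with respect to $\Qb$, and $\mathsf L_1=d\Pb/d\Qb$. Since $|\log\mathsf L_\lambda-\lambda\log\mathsf L_1|\le C\lambda^2\ell^{-3/2}$, we get $\Es_\Qb\mathsf L_1^\lambda\le\exp(C\lambda^2\ell^{-3/2})$. Taking $\lambda=\pm\ell^{5/4}$ gives
\[
\Qb\bigl(|\log\mathsf L_1|>\ell^{-1/8}\bigr)\le2\exp(C\ell-\ell^{9/8})=\ngl .
\]
By Cauchy--Schwarz and the case $\lambda=2$, this event is negligible under $\Pb$ too. So $\Es W=(1+o(1))\Es_\Qb W+\ngl$ for every nonnegative, polynomially bounded, $\F_{\tau\wedge T}$-measurable $W$. Apply this to both sides of the two relations under $\Qb$, and use Lemma \ref{lem:haz}(b),(c).
\end{proof}

The next lemma turns Proposition \ref{prop:dec} into laws of large numbers. Let $G(y):=\sqrt{1+y^2}-1$, so that $|G'|\le1$ and $0\le G''\le1$.

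\begin{lemma}\label{lem:lln}
Let $K_0\le\kappa\le2K$. For each edge $f$ let $0\le\psi_f\le1$ be blind, and put
\[
Z(t):=\sum_f\psi_f(\tau_f(\kappa))\one_{\{\tau_f(\kappa)\le t\}},\qquad
\Pi(t):=\sum_f\int_0^{t\wedge\tau_f(\kappa)}\psi_f\,h(\theta_f)\,d\theta_f .
\]
Suppose that, for each $f$, $Z(t-)$ is within $1$ of a blind process whenever $t\le\tau_f(\kappa)$ and $\psi_f(t)>0$. Suppose also that $\Es\Pi(T)=O(\nu)$, where $\nu\to\infty$. Let $\bar z$ be a deterministic $C^1$ function and $U:=Z/\nu-\bar z$. Then, for deterministic $s\le t\le T$,
\[
\Es G(U_t)-\Es G(U_s)=\Es\int_s^tG'(U)\,(d\Pi/\nu-d\bar z)+o(1).
\]
\end{lemma}

\begin{proof}
The jump due to $f$ changes $G(U)$ by $G'(U_-)\psi_f/\nu+O(\psi_f/\nu^2)$. Replacing $Z(t-)$ by the blind process causes an error of the same order. Apply Proposition \ref{prop:dec}(a) to $\psi_f$, and to the positive and negative parts of the blind version of $G'(U_-)\psi_f$. Then sum over $f$.
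\end{proof}

\subsection{A priori bounds}
Let $d_v(t)$ be the number of awake edges at $v$, and let
\[
R_v(t):=\sum_{e\ni v}\Lambda(\theta_e(t)),\qquad B_v(t):=\sum_{e\ni v}V_e(t)\wedge K_0 .
\]

\begin{proposition}\label{prop:apr}
W.o.p.\ the following hold for all $v$ and $s\le t\le T$.
\begin{description}
\item[(a)] $d_v(t)\le D$ and $R_v(t)\le\ell^2$.
\item[(b)] $\sum_{e\ni v}(V_e(t)\wedge K_0)^2\le N(1+C/\ell)$. In particular, the edges at $v$ that are not awake have total weight $N(1+O(1/\ell))$.
\item[(c)] With $m(u):=\sum_w1/V_w(u)\le1$, summed over the side opposite to $v$,
\[
B_v(t)-B_v(s)=\int_s^t\frac{m(u)}{V_v(u)}\,du+O\Bigl(\frac{t-s}{N\ell}+K_0\Bigr).
\]
\end{description}
Moreover $\Pb(d_v(T)\ge2)\le N^{-c}$ and $\Es[(1+d_v(T))^2(1+R_v(T))^2]\le C$.
\end{proposition}

\begin{proof}
In this proof blindness refers to the level $K_0$.

\emph{Step 1: an exponential moment.} Fix $p>0$. Let
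\[
\tilde R(t):=\sum_{e\ni v}\Lambda(\theta_e(t\wedge\alpha_e)),\qquad
\Psi:=\exp\bigl(\tfrac14(\tilde R\wedge p\ell)-d_v\bigr).
\]
Then
\[
0\le\Psi(t)\le1+\frac14\int_0^t\Psi\,d\tilde R-(1-\ee^{-1})\sum_{e\ni v}\Psi(\alpha_e-)\one_{\{\alpha_e\le t\}} .
\]
Replacing a weight below $K_0$ by $1$ moves each clock by $O(K_0/N)$. By Lemma \ref{lem:haz}(a), it moves $\tilde R\wedge p\ell$ by $o(1)$. So, for each $e\ni v$, $\Psi(t-)$ is within a factor $1+o(1)$ of a blind process. Proposition \ref{prop:dec}(a) shows that the last sum, at $t=T$, has mean $(1+o(1))S+\ngl$, where $S:=\Es\int_0^T\Psi\,d\tilde R$. It follows that $S\le3$ and $\Es\sup_{t\le T}\Psi\le2$. Since $R_v\le\tilde R+2d_v$,
\begin{equation}\label{eq:exp}
\Es\sup_{t\le T}\exp\bigl(\tfrac14(R_v\wedge p\ell)-\tfrac32d_v\bigr)\le2 .
\end{equation}

Let $\zeta:=T\wedge\inf\{t:\max_vd_v(t)>D\}$. As $p$ is arbitrary, w.o.p.\ $R_v(\zeta)\le\ell^2$ for all $v$. In that case at most $\ell^2/\Lambda(5/\ell)\le N^{1/2}$ edges at $v$ have $\theta_e(\zeta)>5/\ell$. Lemma \ref{lem:reg}(d) then gives (b) up to time $\zeta$, and Lemma \ref{lem:haz}(a) gives
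\begin{equation}\label{eq:sumh}
\sum_{e\ni v}h(\theta_e(\zeta))\le C\ell^4 .
\end{equation}

\emph{Step 2: busy vertices.} Let $a:=K_0^{1/4}$ and $\delta_0:=N^2/a$. Let $V_v^\circ$ be $N$ plus the total weight of the awake edges at $v$. W.o.p.\ it is within a factor $2$ of $V_v$ up to time $\zeta$. Call $v$ \emph{busy} at time $t$ if one of the following holds:
\begin{itemize}
\item an edge at $v$ woke during $[t-\delta_0,t)$;
\item $V_v^\circ(t-)\ge aN$;
\item at time $t-$, some awake edge $vw$ has $V_{vw}/(V_v^\circ V_w^\circ)\ge1/(16\delta_0)$.
\end{itemize}
This notion involves awake edges only. W.o.p.\ the busy times before $\zeta$ have $\sigma_v$-measure $O(D\ell/a)$. This is immediate for the first two conditions, and it follows from Lemma \ref{lem:reg}(b),(c) for the third.

Suppose that $e=vw$ wakes at a time $t$ when neither $v$ nor $w$ is busy, and that no other edge at $w$ wakes during $(t,(t+\delta_0)\wedge\zeta]$. We claim that $v$ is busy throughout $(t,\zeta]$. It suffices to show that $V_v^\circ(t+\delta_0)\ge aN$ if $t+\delta_0\le\zeta$.

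Clock speeds are nonincreasing. So during $[t,t+\delta_0]$ the clock of any other awake edge $g$ at $w$ advances by at most $1/(4V_g(t))$, and $V_g$ at most doubles by Lemma \ref{lem:reg}(a). If $V_v^\circ(t+\delta_0)<aN$, it follows that $V_w^\circ(t+\delta_0)\le3aN$. Then $\theta_e$ advances by at least $1/(12a^3)>2/K_0\ge\rho_e(t)$, which is impossible. This proves the claim.

\emph{Step 3: degrees.} Fix $v$, and consider two kinds of wakings up to time $\zeta$:
\begin{description}
\item[(I)] an edge $vw$ wakes while $v$ or $w$ is busy;
\item[(II)] an edge $wv'$, $v'\ne v$, wakes within time $\delta_0$ after $vw$ woke.
\end{description}
By Step 2 there are at least $d_v(\zeta)-1$ such wakings. For either kind, apply Proposition \ref{prop:dec}(a) to the indicator that a waking at time $t$ would be of this kind and that $r-1$ wakings of this kind have already occurred. This indicator is blind. For each edge it is supported on clock time $O(D\ell/a)$, and the edges concerned are attached to at most $D+1$ vertices. By \eqref{eq:sumh},
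\[
\Pb(\text{at least $r$ of this kind})\le\tO(1/a)\,\Pb(\text{at least $r-1$ of this kind})+\ngl .
\]
Hence $\Pb(d_v(\zeta)\ge2r)\le N^{-cr}$ for each fixed $r$ and large $N$. As $D\to\infty$, w.o.p.\ $\max_vd_v(\zeta)\le D$, and so $\zeta=T$. This proves (a), (b) and the bound on $\Pb(d_v(T)\ge2)$. The moment bound follows from \eqref{eq:exp} on $\{d_v(T)\le1\}$, and from (a) on the complement.

\emph{Step 4.} By (a) and (b), the counting process $B_v$ has rate
\[
\sum_w\frac{V_{vw}^2}{V_vV_w}\one_{\{V_{vw}<K_0\}}=\frac{m+O(1/\ell)}{V_v}\le\frac2N .
\]
It is a time change of a Poisson process of rate $1$. W.o.p.\ that process has $x+O(x/\ell+K_0)$ points in every subinterval of $[0,T]$ of length $x$. This gives (c).
\end{proof}

From now on, pathwise arguments take place on the event that the conclusions of Lemma \ref{lem:reg} and Proposition \ref{prop:apr} hold. Its complement contributes a negligible amount to the expectations in Sections \ref{sec:curve} and \ref{sec:duel}, whose integrands are polynomially bounded.

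\section{Learning curve: Proof of Theorem \ref{th:curve}}\label{sec:curve}
Define $\theta_N$ by $N\Lambda(\theta_N)=1$, and let
\[
\beta:=\frac{\pi^2}{4\theta_N^2},\qquad
\tx(x):=N^2\Bigl(\theta_N+\theta_N^2+\frac x\beta\Bigr),\qquad
z(x):=\frac1{1+\ee^{-x}} .
\]
By \eqref{eq:asym},
\begin{equation}\label{eq:thetaN}
\frac{\pi^2}{4\theta_N}=\ell+\tfrac12\log\ell+\log\frac4{\sqrt\pi}+o(1),\qquad\beta\sim\frac{4\ell^2}{\pi^2}.
\end{equation}
A vertex is \emph{free} while it has no awake edge. An awake edge is \emph{isolated} if no adjacent edge is awake at time $T$. By Proposition \ref{prop:apr}, w.h.p.\ all but $o(N)$ of the edges awake at time $T$ are isolated.

\begin{proposition}\label{prop:hyd}
Fix $M$. W.h.p.\ the following hold at time $\tx(x)$, uniformly in $|x|\le M$.
\begin{description}
\item[(a)] If all edges at the endpoints of $f$ have weight at most $4K$, then $Nh(\theta_f)=(1+o(1))\beta\ee^x$.
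\item[(b)] The number of awake edges, the number of isolated edges of weight at least $N\ell$, and $H$ are all equal to $N(z(x)+o(1))$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $v$ be an endpoint of $f$, and let $N^2s\le\tx(x)$. All clocks are at most $s$ at time $N^2s$, so Lemma \ref{lem:reg}(d) gives $V_v(N^2s)\le N(1+s+O(\ell^{-2}))$.

For the lower bound, fix $\epsilon>0$. The mean number of edges awake at time $(1-\epsilon)N^2\theta_N$ is at most
\[
N^2F\bigl((1-\epsilon)\theta_N+2/K_0\bigr)+\ngl\le N^{1-\epsilon+o(1)} .
\]
So w.h.p.\ all but $N/\ell^2$ vertices are still free at that time. If $w$ is free at time $N^2s$, then $\theta_{vw}\ge s-O(\ell^{-2})$. Lemma \ref{lem:reg}(d) with $\kappa=2$ now gives $V_v(N^2s)\ge N(1+s-O(\ell^{-2}))$ for $s\le(1-\epsilon)\theta_N$.

Since $V_v$ is nondecreasing and $\epsilon$ is arbitrary, $V_v(N^2s)=N(1+s+o(1/\ell))$ on the whole range. Thus $\theta_f(N^2s)=s-s^2+o(\ell^{-2})$, and $\theta_f(\tx(x))=\theta_N+(x+o(1))/\beta$. We conclude by \eqref{eq:asym}.

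(b) Apply Lemma \ref{lem:lln} with $\kappa=K_0$, $\nu=N$ and $\bar z(\tx(x))=z(x)$. Let $\psi_f$ be the indicator that no edge adjacent to $f$ is awake. Then $Z\le N$, and $\Es\Pi(T)\le N\,\Es R_v(T)=O(N)$. W.h.p.\ each side has $N-Z-o(N)$ free vertices at all times. By (a), w.h.p.\ and locally uniformly in $x$,
\[
\frac1N\frac{d}{dx}\Pi(\tx(x))=(1-Z/N)^2\ee^x+o(1).
\]
The left side is always at most $Nh(\tx(x)/N^2)/\beta$, which is locally bounded. Since $z'=(1-z)^2\ee^x$ and
\[
G'(U)\bigl[(1-Z/N)^2-(1-z)^2\bigr]\le0,
\]
the lemma gives $\Es G(U_{\tx(x)})\le\Es|U_{\tx(x')}|+o(1)$ for fixed $x'<x$. By Proposition \ref{prop:dec}(a),
\[
\Es Z(\tx(x'))/N\le2N\Lambda(\tx(x')/N^2)+o(1)\le C\ee^{x'}+o(1).
\]
Letting $x'\to-\infty$ shows that $Z(\tx(x))/N\to z(x)$ in probability. By monotonicity, the convergence is locally uniform. This counts the awake edges.

An isolated edge has endpoints of weight at most $2N\ell$ until its own weight reaches $N\ell$. It therefore reaches $N\ell$ within time $8N^2\ell^2/K_0=o(N^2/\beta)$ of waking, and from then on it contributes $1-o(1)$ to $H$. Every edge contributes at most $1$. By Proposition \ref{prop:apr}(b), the edges that are not awake contribute at most $2$ altogether.
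\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:curve}.}
We have $\pi^2N^2/(4\tx(x))=\pi^2/(4\theta_N)-\pi^2/4-x+o(1)$. By \eqref{eq:thetaN}, $n_N(x)/N=\tx(x+o(1))$. W.h.p.\ round $n_N(x)$ is played within time $N=o(N^2/\beta)$ of $n_N(x)/N$. Proposition \ref{prop:hyd}(b) gives the result. \qed

\section{Synonyms and informational bottlenecks}\label{sec:duel}
Given two edges $e=ij$ and $f=ik$, we call $i$ their \emph{centre} and $j,k$ their \emph{leaves}. The centre may be a state or a signal. A \emph{third edge} is any other edge at $i$, $j$ or $k$. We write
\[
b_j(t):=V_j(t)-V_e(t),\qquad b_k(t):=V_k(t)-V_f(t).
\]
As long as $t\le T$ and no third edge is ignited, both are $N(1+O(1/\ell))$.

\begin{definition}
The ordered pair $(e,f)$ is a \emph{duel} with \emph{date} $\tau:=\tau_f(2K)$ if $\tau\le T$, $K\le V_e(\tau)<4K$, and no third edge is ignited at time $\tau$. The duel is \emph{quiet} if no third edge is awake at time $\tau$. Its \emph{gap} is
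\[
X:=b_k(\tau)\rho_f(\tau)-b_j(\tau)\rho_e(\tau).
\]
\end{definition}

Two duels either consist of the same two edges or have no vertex in common.

\subsection{Number of duels}

\begin{proposition}\label{prop:count}
Let $I\subset[-\ell^3,\ell^3]$ be a deterministic interval of length $|I|\ge\eta\ell$, and let $\nu:=\beta|I|/2\sim\mu|I|/\ell$. Let $Z^*$ be the number of duels with centre on a given side and gap in $I$. Then $\Es Z^*=O(\nu)$, and $Z^*/\nu\to1$ in probability. The same holds if only quiet duels with date at most $T/4$ are counted.
\end{proposition}

\begin{proof}
We take centres in $\Sc_1$ and treat both versions together.

\emph{Step 1: reduction to Lemma \ref{lem:lln}.} For $e=ij$ and $f=ik$, let $C_{ef}(t)$ be the event that $K\le V_e(t)<4K$ and no third edge is ignited (awake, in the quiet version). Let $\rho'$ be an independent copy of $\sum_{y\ge2K}\mathsf E_{f,y}/y^2$, with law $\Pb'$. Put
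\[
\chi_{ef}(t):=b_k(t)\rho'-b_j(t)\rho_e(t),\qquad
\psi_f(t):=\sum_e\one_{C_{ef}(t)}\,\Pb(\chi_{ef}(t)\in I\mid\F_t).
\]
At most one term of the sum is nonzero. The conditional probability is a function of $b_j$, $b_k$ and $V_e$, so $\psi_f$ is blind. Define $Z$ and $\Pi$ as in Lemma \ref{lem:lln}, with $\kappa=2K$. On $C_{ef}(t)$, every earlier duel other than $(f,e)$ avoids $i$ and $k$, so its term in $Z(t-)$ does not involve $V_f$. This is the required approximate blindness of $Z(t-)$.

Thus $Z$ is the sum over duels of $\Pb(X\in I\mid\F_\tau)$. The variables $\one_{\{X\in I\}}-\Pb(X\in I\mid\F_\tau)$ of two disjoint duels are orthogonal. Indeed, given the past at the later date, they depend on the independent residuals of disjoint pairs of edges. Hence, with $t^*=T$ or $T/4$ according to the version,
\[
\Es Z^*=\Es Z(t^*),\qquad\Es(Z^*-Z(t^*))^2\le2\,\Es Z(t^*).
\]
It suffices to prove the assertions for $Z(t^*)$.

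Let $\Pi'$ be defined like $\Pi$, with $\Pb(\,\cdot\mid\F_t)$ replaced by $\Pb'$, so that only $\rho'$ is integrated out. By Fubini's theorem, $\Es\int W\,d\Pi=\Es\int W\,d\Pi'$ for every bounded adapted process $W$.

\emph{Step 2: the contribution of one pair to $\Pi'$.} The times $t<\tau_f(2K)\wedge T$ at which $C_{ef}(t)$ holds form an interval, which starts at $\tau_e$ unless it is empty. On this interval $\theta_e$ and $\theta_f$ have speed $(1+o(1))/N^2$, so its length is $O(N^2/K)$.

W.o.p.\ $\rho'=(1+o(1))/(2K)$. By Proposition \ref{prop:apr}(c), $b_j$ and $b_k$ increase by $O((t-s)/N+DK)$ between two times $s<t$ of the interval. Therefore
\[
\chi_{ef}(t)-\chi_{ef}(s)=(1+o(1))\frac{t-s}N+O(D).
\]
Since $D=o(|I|)$, the process $\chi_{ef}$ spends time at most $(1+o(1))N|I|$ in $I$. It starts at $-(1+o(1))N/(2K)$. If the interval lasts until $V_e$ reaches $4K$, it ends at $(1+o(1))N/(4K)$; it then crosses $I$, and the time bound is attained. By Lemma \ref{lem:haz}(b), the pair contributes at most
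\begin{equation}\label{eq:pair}
(1+o(1))\frac{|I|}N\,h(\theta_f(\tau_e))+\ngl .
\end{equation}
Equality holds if $e$ is isolated and $k$ is still free at time $\tau_e+CN^2/K\le T$.

\emph{Step 3: summation.} Suppose that $\tau_e=\tx(x)$ with $|x|\le M$. By Proposition \ref{prop:hyd}, at most $N(1-z(x)+o(1))$ vertices $k$ give a nonempty interval, and each has $h(\theta_f)=(1+o(1))\beta\ee^x/N$. If $e$ is isolated, equality holds in \eqref{eq:pair} for $N(1-z(x)-o(1))$ of them. The number of edges ignited by time $\tx(x)$ is $N(z(x)+o(1))$, and all but $o(N)$ are isolated. Since $(1-z)\ee^x=z$, the edges $e$ that ignite during $[\tx(-M),\tx(x)]$ contribute w.h.p.
\[
\beta|I|\Bigl(\int_{-M}^xz\,dz+o(1)\Bigr)=\nu\bigl(z(x)^2-z(-M)^2+o(1)\bigr).
\]

By \eqref{eq:pair} and Lemma \ref{lem:haz}(a), the pairs with centre $i$ contribute at most $C(\nu/N)\,d_i(T)(1+R_i(T))$ in total. So $\Pi'(T)/\nu$ is bounded in $L^2$, by Proposition \ref{prop:apr}. The mean fraction of states with an ignition in $[0,T]\setminus[\tx(-M),\tx(M)]$ is at most $2z(-M)+o(1)$. By Cauchy--Schwarz, these ignitions contribute at most $C\nu(z(-M)+o(1))^{1/2}$ in mean.

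Define $\bar z(\tx(x)):=z(x)^2$. Letting $M\to\infty$ and using monotonicity, we obtain
\[
\sup_{t\le T}|\Pi'(t)/\nu-\bar z(t)|\longrightarrow0\quad\text{in probability.}
\]
By Proposition \ref{prop:dec}(a), $\Es Z(T)=O(\nu)$. The total variation of $G'(U)$ is at most $Z(T)/\nu+1$, which is therefore tight. Integration by parts shows that $\int_0^{t^*}G'(U)(d\Pi'/\nu-d\bar z)\to0$ in probability. This integral is bounded in $L^2$, so its mean tends to $0$. As $\bar z(0)\to0$ and $\bar z(t^*)\to1$, Lemma \ref{lem:lln} gives $Z(t^*)/\nu\to1$ in probability.
\end{proof}

\subsection{Outcome of a duel}
Let
\[
A':=2DA,\qquad L:=N^{3/4},\qquad\delta:=N^{3/2+3\eta}.
\]
Up to time $T$, the edges at a vertex that are not heavy have total weight at most $A'$. This has two consequences for $t\le T$.
\begin{description}
\item[(F1)] If $g$ is ignited at time $t$ and neither endpoint has a heavy edge before $t$, then $t-\tau_g\le2A'^2/K\le\delta$. Moreover $g$ is awake at time $t-\delta$, because $\tau_g-\alpha_g\ge N^2/(3K_0)>\delta$.
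\item[(F2)] If $e=ij$ is heavy at time $t$ and $j$ has no other heavy edge before $t$, then
\[
\int_{t_e}^t\frac{du}{V_i}=\int_{t_e}^tV_j\,d\theta_e\le\log\frac{V_e(t)}A+CD\le2\ell .
\]
So $\sigma_i(t)-\sigma_i(t_e)\le2\ell/N$. Any edge $f$ at $i$ with $V_f(t)\ge L$ therefore has $V_f(t_e)\ge L/2$.
\end{description}

For a duel $(e,f)$, let $\tau'$ be the minimum of $T$ and the first ignition time of a third edge. We say that the duel is \emph{won} if $t_e\le\tau'$ and $t_e<t_f$. The next lemma shows that the gap determines the later ratio $V_e/V_f$. It rests on the approximate conservation of
\[
\Xi(t):=\log\frac{V_e(t)}{V_f(t)}+b_k(\tau)\rho_f(t)-b_j(\tau)\rho_e(t).
\]

\begin{lemma}\label{lem:duel}
Let $(e,f)$ be a duel with date $\tau$ and gap $X$.
\begin{description}
\item[(a)] $\Xi(t)=X+O(\ell^{1/2}+|X|/\ell)$ for $\tau\le t\le\tau'$.
\item[(b)] Suppose that the duel is won. Then $X\ge-o(\ell)$. If $t_e\le t\le T$, $V_f(t)\ge N$, and $j$ has no heavy edge other than $e$ before $t$, then $X\le\log(N^2/V_f(t))+o(\ell)$.
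\item[(c)] Suppose that the duel is won and $X\le(1-\eta/2)\ell$. Then
\[
V_e(t)\wedge V_f(t)\ge(t-t_e)\,\ee^{-X-o(\ell)}\qquad(t_e\le t\le\tau'),
\]
and $\sigma_i,\sigma_j,\sigma_k$ advance by at most $N^{-\eta/4}$ during $[t_e,\tau']$.
\item[(d)] Suppose that the duel is quiet, $\tau\le T/4$ and $\eta\ell\le X\le(1-\eta)\ell$. Then it is won, $t_e\le\tau+\delta$, and every third edge $g$ has $\rho_g(T)\ge1/(3K_0)$. In particular $\tau'=T$.
\end{description}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:clock}, $\int_\tau^tV_j\,d\theta_e=\int_\tau^tV_k\,d\theta_f$. With Lemma \ref{lem:reg}(b), this becomes
\[
\Xi(t)=X+J_f(t)-J_e(t)+O(1),\qquad J_e(t):=\int_\tau^t(b_j(u)-b_j(\tau))\,d\theta_e(u),
\]
where $J_f$ is defined likewise with $k$ and $f$.

Let $t_1$ be the first time at which $V_e\vee V_f\ge N/\ell$. Up to $t_1\wedge\tau'$ the three vertices have weight $N(1+O(1/\ell))$, so this period has length $O(N^2/K)$. During it, Proposition \ref{prop:apr}(c) shows that both $b_j(u)-b_j(\tau)$ and $b_k(u)-b_k(\tau)$ equal
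\[
\frac1N\int_\tau^um+O\Bigl(\frac N{K\ell}+DK\Bigr).
\]
The main term is $O(N/K)$, and it is the same for $j$ and $k$, which lie on the same side. Both clocks have speed $(1+O(1/\ell))/N^2$. So $J_f-J_e=O(N/(K^2\ell)+D)=O(\ell^{1/2})$ during this period.

If $t_1<\tau'$, then one of $\rho_e(t_1),\rho_f(t_1)$ is at most $2\ell/N$. By the estimate just proved, both are $O((\ell+|X|)/N)$. Up to $\tau'$ the integrands of $J_e$ and $J_f$ are $O(N/\ell)$, so each increases by $O(1+|X|/\ell)$ after $t_1$.

(b) We have
\begin{equation}\label{eq:xi}
\Xi(t_e)=\log\frac A{V_f(t_e)}+b_k(\tau)\rho_f(t_e)-o(1)\ge-o(1),
\end{equation}
so $X\ge-o(\ell)$ by (a). Since $b_k$ is nondecreasing, (F2) gives
\[
\log\frac{V_f(t)}{V_f(t_e)}-1+b_k(\tau)\bigl(\rho_f(t_e)-\rho_f(t)\bigr)\le\int_{t_e}^tV_k\,d\theta_f\le\log\frac{V_e(t)}A+CD .
\]
Here $V_e(t)\le2T$ and $b_k(\tau)\rho_f(t)\le C$. Thus $\Xi(t_e)\le\log(N^2/V_f(t))+CD$, and (a) applies.

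(c) Since $V_i(t_e)\le3A$, Lemma \ref{lem:reg}(b),(c) gives
\[
\log\frac{t-t_e}{3A}-1\le\int_{t_e}^tV_k\,d\theta_f\le\log\frac{V_f(t)}{V_f(t_e)}+1+(1+C/\ell)\,b_k(\tau)\rho_f(t_e).
\]
By \eqref{eq:xi} and (a), this is the bound for $V_f$. The same computation gives $V_e(t)\ge c(t-t_e)$. So each of the three vertices has weight at least $\max\bigl(N,(t-t_e)N^{-1+\eta/3}\bigr)$, and its clock advances by $O(\ell N^{-\eta/3})$.

(d) Third edges have residual at least $1/(2K_0)$ at time $\tau$. They lose at most $\delta/N^2=o(1/K_0)$ of it during $[\tau,\tau+\delta]$, so none ignites in that period. By (F1), $e$ or $f$ becomes heavy in it. If $f$ did so first, then $\Xi(t_f)\le o(1)$, contrary to (a). So the duel is won. By (c), third edges lose at most $N^{-\eta/4}=o(1/K_0)$ more up to $\tau'$. Hence $\tau'=T$.
\end{proof}

\subsection{Bipartite graph structure}
We now show that duels account for all conflicts between large edges. This requires excluding triple coincidences.

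Two edges are \emph{near} at time $t$ if they belong to a connected set of at most four awake edges. The ignition of an edge $g$ at a time $t\le T$ is \emph{suspect} if
\begin{itemize}
\item an edge that is near $g$ at time $t$ ignited during $[t-\delta,t)$, or
\item an endpoint $v$ of $g$ has a heavy edge $g'$ with $\sigma_v(t)-\sigma_v(t_{g'})\le2\ell/N$.
\end{itemize}
Let $\omega:=N^{1/4+4\eta}$. The ignition of $e_2=ij_2$ at a time $t\le T$ is \emph{close} if some edge $e_1=ij_1$ ignited at a time $s\in[t-\delta,t)$, with $V_{j_1}(t)\le A'$ and
\begin{equation}\label{eq:close}
\left|\frac{b_{j_2}(s)}K-\frac{b_{j_1}(s)}{V_{e_1}(t)}\right|\le\omega .
\end{equation}

\begin{lemma}\label{lem:excl}
W.h.p.\ the following hold.
\begin{description}
\item[(a)] There are no two distinct edges, one with a close ignition and the other with a suspect ignition, that are near at the time of the later of the two ignitions.
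\item[(b)] No won duel with $X\le(1-\eta/2)\ell$ has a third edge ignited by time $T$.
\end{description}
\end{lemma}

\begin{proof}
We use Proposition \ref{prop:dec}(b). The conditions above involve the weight of a hidden edge, beyond whether it is awake, only through vertex weights and vertex clocks. Replacing that weight by $1$ changes the left side of \eqref{eq:close} by at most $1$, and changes vertex weights and clock increments by a factor $1+o(1)$. So each condition implies a half-blind one in which the thresholds $\omega$, $A'$ and $2\ell/N$ are doubled. That one in turn implies the original condition with these thresholds quadrupled. Constant factors do not affect the estimates below, so we omit them.

(a) Fix an edge $g$. The awake graph has degrees at most $D$, so the times at which an ignition of $g$ would be suspect have $\theta_g$-measure $\tO(\delta/N^2)=\tO(N^{-1/2+3\eta})$.

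For a close ignition of $g=e_2$ there are at most $2D$ choices of $e_1$. For each, \eqref{eq:close} and Lemma \ref{lem:reg}(a) confine $\rho_{e_1}(t)$ to an interval of length $O(\omega/N)$. Moreover $d\theta_{e_2}\le(A'/N)\,d\theta_{e_1}$ at these times. So they have $\theta_g$-measure $\tO(N^{-3/4+5\eta})$.

At most $DN$ edges wake. Hence the mean numbers of suspect and close ignitions are $\tO(K_0^2N^{1/2+3\eta})$ and $\tO(K_0^2N^{1/4+5\eta})$ respectively. Apply Proposition \ref{prop:dec}(b) once more, to the indicator that an ignition of $g$ at time $t$ would be of one type and that $g$ is near an edge with an earlier ignition of the other type. Each edge is near $D^{O(1)}$ edges, so (a) fails with probability $\tO(K_0^4N^{-1/4+8\eta})=o(1)$.

(b) Consider the won duels with $V_f(t_e)\ge N/\ell^2$. This property is decided at time $t_e$ by the ignited edges alone. By \eqref{eq:xi} and Lemma \ref{lem:duel}(a), these duels include those in the statement, and all of them have $|X|\le C\ell^2$. By Proposition \ref{prop:count}, their mean number is $\tO(1)$. By Proposition \ref{prop:dec}(b), the probability that a third edge ignites at one of their vertices $v$ while $\sigma_v-\sigma_v(t_e)\le N^{-\eta/4}$ is $\tO(K_0^2N^{-\eta/4})=o(1)$. Lemma \ref{lem:duel}(c) concludes the proof.
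\end{proof}

We call $(e,f)=(ij,ik)$ a \emph{contest} if $t_e\le T$, none of $i,j,k$ has a heavy edge before $t_e$, and $V_f(t_e)\ge L/2$.

\begin{proposition}\label{prop:struct}
W.h.p.\ the following hold.
\begin{description}
\item[(a)] Every contest is a won duel, and the later of its two ignitions is close.
\item[(b)] Every component of the graph of heavy edges at time $T$ is a single edge or consists of the two edges of a contest. In the second case, no third edge is ignited by time $T$.
\end{description}
\end{proposition}

\begin{proof}
Assume the conclusions of Lemma \ref{lem:excl}. We argue by induction on the times $t\le T$ at which an edge becomes heavy. The hypothesis is that (a) holds for the contests with $t_e<t$, and that (b) holds for the graph of edges that are heavy before $t$.

\emph{Step 1: a contest $(e,f)$ with $t_e=t$ has a close ignition.} By (F1), both edges ignite during $[t-\delta,t]$. Call them $e_1=ij_1$ and $e_2=ij_2$ in order of ignition, with ignition times $s_1<s_2$. The ignition of $e_2$ is suspect.

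Let $g=vw$ be a third edge that is awake at time $t$, with $v\in\{i,j_1,j_2\}$. We claim that
\begin{equation}\label{eq:third}
\int_{s_1}^tV_g\,du\le L\delta .
\end{equation}
This is clear if $V_g(t)<L$. If $w$ has no heavy edge before $t$, Lemma \ref{lem:reg}(b) bounds the integral by $K_0\delta+C\ell A'^2\le L\delta$. In the remaining case $V_g(t)\ge L$, and $w$ has an edge $g'$ that is heavy before $t$. Since $g$ is ignited, the induction hypothesis shows that $g'$ is alone in its heavy component before $t$. By (F2), $(g',g)$ is an earlier contest, so one of $g,g'$ has a close ignition. Together with the suspect ignition of $e_2$, this contradicts Lemma \ref{lem:excl}(a). The claim follows.

By \eqref{eq:third} and Proposition \ref{prop:apr}(c), for $r=1,2$,
\[
\int_{s_2}^t\bigl(b_{j_r}(u)-b_{j_r}(s_1)\bigr)\,d\theta_{e_r}\le\frac{C\delta}{N^2}\Bigl(\frac\delta N+DL\Bigr)=\tO(N^{1/4+3\eta}).
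\]
Also $b_{j_r}\le A'$, $\rho_{e_r}(t)\le4/L$ and $\rho_{e_r}(s_2)=1/V_{e_r}(s_2)+\tO(N^{-3/4})$. Hence
\[
\int_{s_2}^t\frac{du}{V_i}=\int_{s_2}^tV_{j_r}\,d\theta_{e_r}=\frac{b_{j_r}(s_1)}{V_{e_r}(s_2)}+\tO(N^{1/4+3\eta}).
\]
Comparing $r=1$ with $r=2$ shows that the ignition of $e_2$ is close.

\emph{Step 2: the contest is a won duel.} Suppose that a third edge $g=vw$, with $v\in\{i,j_1,j_2\}$, is ignited by time $t$.

If $w$ has no heavy edge before $t$, then by (F1) the edges $g,e_1,e_2$ are awake at time $t-\delta$ and ignite during $[t-\delta,t]$. So the later of the ignitions of $g$ and $e_1$ is suspect.

Otherwise $w$ has a heavy edge $g'$, alone in its component as above. If $\tau_g>t_{g'}$, the ignition of $g$ is suspect by (F2). If $\tau_g<t_{g'}$, the later of the ignitions of $g$ and $g'$ is suspect, by (F1) at time $t_{g'}$.

Each case contradicts Lemma \ref{lem:excl}(a), because the ignition of $e_2$ is close. So no third edge is ignited by time $t$, and $b_j,b_k=N(1+O(1/\ell))$ until then. Both $e$ and $f$ are awake at $\tau=\tau_f(2K)$. The identity $\int_\tau^tV_j\,d\theta_e=\int_\tau^tV_k\,d\theta_f$ gives
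\[
N\rho_e(\tau)=(1+o(1))N\rho_f(\tau)+O(N/L).
\]
Hence $V_e(\tau)=(2+o(1))K$, and $(e,f)$ is a won duel.

\emph{Step 3: the heavy graph.} Suppose that $f=ik$ becomes heavy at time $t$ and is adjacent to a heavy edge. Let $e=ij$ be the adjacent edge that became heavy first. Since $f$ is ignited, $e$ is alone in its component before $t$. By (F2), $(e,f)$ is a contest, hence a won duel. Lemma \ref{lem:duel}(b) gives $X\le(1-\eta+o(1))\ell$. By Lemma \ref{lem:excl}(b), no third edge is ignited by time $T$. So the new component is $\{e,f\}$, and the induction is complete.
\end{proof}

\subsection{Proof of Theorem \ref{th:graph}}
Take $\eta<\min(\gamma/3,1-\gamma)$. W.h.p.\ round $N^3$ is played at a time in $[T/3,T]$. The edges of $\Gc_\gamma$ are then heavy at time $T$, so its components have at most two edges by Proposition \ref{prop:struct}.

A component with two edges is a won duel, whose gap lies in $[-\eta\ell,(\gamma+\eta)\ell]$ by Lemma \ref{lem:duel}(b). Conversely, by Lemma \ref{lem:duel}(c),(d), every quiet duel with date at most $T/4$ and gap in $[\eta\ell,(\gamma-\eta)\ell]$ is such a component. These duels are won, so no pair of edges is counted twice.

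By Proposition \ref{prop:count}, w.h.p.\ the number of two-edge components centred on a given side lies between $(\gamma-3\eta)\mu$ and $(\gamma+3\eta)\mu$. As $\eta$ is arbitrary, the theorem follows. \qed

\section{Limit payoff: Proof of Theorem \ref{th:loss}}\label{sec:limit}

\subsection{Communication potential at time $T$}

\begin{proposition}\label{prop:up}
W.h.p.\ $N-H(T)\le(1+3\eta)\mu$.
\end{proposition}

\begin{proof}
Call $f$ a \emph{loser} if $V_f(T)\ge N$ and some adjacent edge $e$ has $t_e\le T$ and $t_e<t_f$. Choose the earliest such $e$. By Proposition \ref{prop:struct}(b), its heavy component is $\{e\}$ or $\{e,f\}$. By (F2), $(e,f)$ is a contest, hence a won duel. By Lemma \ref{lem:duel}(b), its gap lies in $[-\eta\ell,(1+\eta)\ell]$. By Proposition \ref{prop:count}, w.h.p.\ at most $(1+2\eta+o(1))\mu$ losers have their centre on a given side.

A vertex whose edges all have weight below $N$ at time $T/2$ has weight at most $2DN$. An edge between two such vertices has $\theta_e(T/2)\ge1/(4D^2)$. By Lemma \ref{lem:reg}(e), one side has fewer than $\ell^2$ such vertices. By symmetry, say that it is the side of the states.

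Call a heavy component \emph{early} if its first edge is heavy by time $3T/4$, and let $n$ be the number of early components. Let $v$ be a state with an edge $g=vw$ such that $V_g(T/2)\ge N$. By (F1), the first heavy edge at $v$ or $w$ appears by time $3T/4$. If that edge is not at $v$, then $g$ is a loser with centre $w$. If it is at $v$, then either $v$ lies on the first edge of an early component, or $v$ is the leaf of a second edge, which is a loser centred at a signal. Therefore
\[
n\ge N-\ell^2-(1+2\eta+o(1))\mu .
\]

Consider an early component at time $T$. Let $W$ be its total weight, $b$ the total weight of the other edges touching it, and $i$ its centre (either endpoint, for a single edge). By (F2), $V_i(T)\ge T/(8\ell)$, so $W\ge T/(9\ell)$. By Cauchy--Schwarz, the component contributes at least
\[
\frac{W^2}{(W+b)^2}\ge1-\frac{2b}W
\]
to $H(T)$. The edges of weight below $N$ contribute $O(DN)$ to $b$. The other edges counted in $b$ are losers of weight below $A$. There are $O(\ell^3)$ of these in all, and each touches at most two components. Hence
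\[
H(T)\ge n-\frac{C\ell}T\,(DN^2+\ell^3A)=n-O(D\ell).\qedhere
\]
\end{proof}

\subsection{Persistence of flaws}
Vertices that are unused at time $T$ may acquire an edge much later, and could then break up a synonym or a bottleneck. We show that at least one of the two kinds of flaw is safe from this.

\begin{proposition}\label{prop:low}
W.h.p.\ $N-H_\infty\ge(1-3\eta)\mu$.
\end{proposition}

\begin{proof}
Consider the duels of Lemma \ref{lem:duel}(d). They are won, hence vertex-disjoint. By Proposition \ref{prop:count}, w.h.p.\ at least $(1-3\eta)\mu$ of them are centred on each side.

Let $k$ be either leaf of such a duel, and let $f=ik$ join it to the centre. By Lemma \ref{lem:duel}(c),(d), $V_f(T)\ge N^{1+\eta/2}$, and the other edges at $k$ have residual at least $1/(3K_0)$ at time $T$. Let $\zeta_k$ be the first time at which one of these residuals falls to $1/(4K_0)$.

For $T\le t\le\zeta_k$, the other edges at $k$ have total weight at most $8K_0N\le V_f(T)$. Lemma \ref{lem:reg} then gives
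\[
\log\frac t{2T}-1\le\int_T^t\frac{du}{V_i}=\int_T^tV_k\,d\theta_f\le\log\frac{V_f(t)}{V_f(T)}+3,
\]
that is,
\begin{equation}\label{eq:lin}
V_k(t)\ge V_f(t)\ge c\,t\,N^{-1+\eta/2}\qquad(T\le t\le\zeta_k).
\end{equation}
Let $T':=N^7$. By \eqref{eq:lin}, $\sigma_k$ advances by $O(\ell N^{-\eta/2})=o(1/K_0)$ during $[T,T'\wedge\zeta_k]$. So $\zeta_k>T'$.

Every edge $vw$ satisfies $T'/(V_v(T')V_w(T'))\le\theta_{vw}(T')<\ell^2$. Hence, at time $T'$, either all states or all signals have weight at least $N^3$. By symmetry, say that all states do. Then each state $v$ has an edge $vw$ of weight at least $N^2$. Since $V_w(u)\le2u$,
\begin{equation}\label{eq:tail}
\int_{T'}^\infty\frac{du}{2u\,V_v(u)}\le\rho_{vw}(T')\le\frac2{N^2}.
\end{equation}
Now let the leaf $k$ be a signal. By \eqref{eq:lin} and \eqref{eq:tail}, the clock of every edge $vk$ advances by $O(1/N)$ during $[T',\zeta_k)$. Therefore $\zeta_k=\infty$.

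So, for each of our duels centred at a state $i$, the quantities $b_j$ and $b_k$ stay bounded while $V_j,V_k\to\infty$. The terms of $H$ that contain $j$ or $k$ sum to at most
\[
\frac{V_{ij}+V_{ik}}{V_i}+\frac{b_j}{V_j}+\frac{b_k}{V_k},
\]
whose upper limit as $t\to\infty$ is at most $1$. Every other signal contributes at most $1$. Hence $N-H_\infty$ is at least the number of these duels.
\end{proof}

\subsection{Conclusion}
Let $\Delta:=(N-H_\infty)/\mu\ge0$, and let $\mathcal E\in\F_T$ be the event of Proposition \ref{prop:up}. By Theorem A, $H(t)$ is a bounded submartingale, so $\Es[\Delta\one_{\mathcal E}]\le1+3\eta$. By Proposition \ref{prop:low}, $\Delta\ge1-3\eta$ w.h.p. Since $\Pb(\mathcal E)\to1$, it follows that
\[
\Es\bigl[(\Delta-1+3\eta)^+\one_{\mathcal E}\bigr]\le6\eta+o(1).
\]
For $\epsilon>3\eta$, this gives $\Pb(|\Delta-1|>\epsilon)\le6\eta/\epsilon+o(1)$. The variable $\Delta$ does not depend on $\eta$, so letting $\eta\to0$ proves Theorem \ref{th:loss}. \qed

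\end{document}
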